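\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{obs}[thm]{Observation}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}

\title{\bf A Dichotomy for Learning Sequential Thiele Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a sequential Thiele rule can be learnt efficiently from elections and their winning committees. Call the diversity of a family of rules the largest number of different committees that its members select in a single election of a given size. For every family over which linear feasibility is tractable, we prove that efficient PAC learning is possible if and only if the diversity is polynomial. The negative direction holds for every representation of the hypothesis. It assumes exponentially secure pseudorandom functions, and is unconditional for statistical query algorithms. We also classify the analytic one-parameter families of concave rules. None that contains sequential PAV is efficiently learnable, and one-way functions suffice to rule out learning the ratio of a geometric rule or a single unknown weight of sequential PAV. The main tool is an election that makes the unknown rule inspect its own weights, compute on them, and disclose only one bit. Finally, we show that for $m$ alternatives and committees of size $k\geq 4$ the sample complexity is $\Theta((k^2+k\log m+\log(1/\delta))/\epsilon)$, improving both bounds of Caragiannis and Fehrs.
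\end{abstract}

\section{Introduction}
An organization that selects committees by voting must first select a voting rule. Axioms narrow down the options, but seldom leave just one. Another approach is to let data decide: collect elections together with the committees that an expert considers right for them, and fit a rule to these examples. \citet{PZPR09} formalized this idea for single-winner voting in the framework of PAC (probably approximately correct) learning, and \citet{CF22} carried it over to approval-based multiwinner voting.

{\em Sequential Thiele rules} look like the ideal class for this purpose. Such a rule is given by weights $w_1,w_2,\ldots$ and fills the seats one at a time. A voter who approves $j-1$ of the alternatives selected so far supports each further alternative she approves with weight $w_j$, and the alternative with the most support gets the next seat. These rules run in polynomial time, and each of their decisions is linear in the weights.

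For example, consider a library that buys books according to the approvals of its readers and wishes to imitate the past selections of its staff. It need not even fit all the weights. It could settle on geometric weights $w_j=p^{j-1}$ and fit only the number $p$, which trades popularity against coverage. Or it could keep the weights $w_j=1/j$ of sequential proportional approval voting (PAV) and adjust only the first one. For which families of rules can such a task be carried out efficiently, and how many examples does it take?

\citet{CF22} showed that, for $m$ alternatives, committee size $k$, and constant accuracy, the number of examples needed for the whole class lies between $\Omega(k)$ and $O(k^2\log m)$. They also proved that it is $\mathsf{NP}$-hard to decide whether some non-trivial rule makes a given committee winning. This is evidence against efficient learning, but it does not decide the question. A learner is promised that a consistent rule exists, and it may answer with any kind of predictor. Moreover, their reduction draws its hardness from ties, and applies already to verifying the winners of one known rule.

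\subsection{Our contribution and techniques}\label{sec:contribution}
Our main result is a dichotomy (Theorem~\ref{thm:main}). Break ties lexicographically, and let the {\em diversity} of a family be the largest number of different committees that its rules select in one election of a given size. If the diversity is polynomial, and linear feasibility over the family is tractable, then the family can be learnt by listing all its behaviours on the sample. If the diversity is not polynomial, then no efficient learner exists, assuming exponentially secure pseudorandom functions. So no structure in a family of sequential Thiele rules allows efficient learning, unless it allows exhaustive search.

We then make the criterion explicit for analytic one-parameter families of concave rules (Theorem~\ref{thm:curves}). Their diversity is polynomial exactly when the weight functions have only polynomially many different combinations with small integer coefficients. This fails for geometric weights, for the weights $j^{-t}$, for the divisor methods, and for every such family that contains sequential PAV, however short the parameter interval. Both tasks of our library are intractable as soon as one-way functions exist. These lower bounds use elections with $m=k+1$ and a unique winning committee, in which the learner only has to guess which of two known alternatives is left out. In contrast, the whole class can be learnt by linear programming if the examples list the winners in the order of their selection.

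The proofs rest on a simulation theorem (Theorem~\ref{thm:sim}). Take any computation that adaptively asks for signs of small integer combinations of the weights. We build an election in which the unknown rule performs this computation on itself. Each bit is recorded in the order in which two alternatives are selected. Later, the second alternative of each pair is selected as well, which erases everything but the output. For hardness, the simulated computation determines the committee that the rule would select in a very diverse election, hashes it to a key, and evaluates a pseudorandom function with that key. For the learning algorithm, the simulation merges a whole sample into one election, so that the diversity bounds the search space.

Finally, we determine the sample complexity in the model of \citet{CF22}, where a label is the set of all winning committees (Theorem~\ref{thm:sample}). For constant accuracy it is $\Theta(k^2+k\log m)$, so neither of the earlier bounds is tight.

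\subsection{Related work}
The closest work is that of \citet{CF22}. Before it, \citet{PZPR09} had shown that positional scoring rules are efficiently learnable. More recently, \citet{X25} bounded the Natarajan dimension of many classes of multiwinner rules, obtaining $k-2$ for non-sequential Thiele rules. Our results show that it is at least quadratic for their sequential versions. See \citet{LS23} for background on all these rules.

\citet{FHH25} proved that computing the outcome of sequential Chamberlin--Courant and other fixed rules is $\mathsf{P}$-hard. So it is known that an election can evaluate a circuit. For learning, one election has to work for many rules at once, read their weights, and conceal the intermediate values. For one-parameter greedy heuristics with polynomially many behaviours, \citet{GR17} learn a good parameter by enumeration, and our algorithm is in the same spirit.

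The gap between seeing a whole computation and seeing only its result has been studied for autoregressive linear thresholds by \citet{J25} and \citet{MJV26}; the latter derive hardness from one-way functions by simulating circuits. There, the reduction designs the weights of the target. Here, the family of weights is given and arbitrary. We also use several classical ideas: pseudorandomness as an obstacle to learning \citep{V84,GGM86}, reductions between prediction problems \citep{PW90}, and the extraction of bits from a real weight \citep{SS94,BMM98}. Our upper bound on the sample complexity relies on a theorem of \citet{L26}, which builds on \citet{P26}.

\subsection{Roadmap}
Sections~\ref{sec:prelim} and~\ref{sec:pac} contain definitions and background. We prove the simulation theorem in Section~\ref{sec:sim}, the dichotomy in Section~\ref{sec:dichotomy}, the classification of one-parameter families in Section~\ref{sec:curves}, and the sample complexity bounds in Section~\ref{sec:sample}. Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{sec:app} gives a short companion result for non-sequential rules.

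\section{Preliminaries}\label{sec:prelim}
An {\em election} $E$ consists of an ordered set $\Sigma$ of $m$ {\em alternatives}, a {\em profile} of $n$ {\em votes} $\sigma_1,\ldots,\sigma_n$, which are non-empty proper subsets of $\Sigma$, and a committee size $k$ with $1<k<m$. Its {\em size} is $\max\{m,n\}$.

A {\em sequential Thiele rule}, or simply a {\em rule}, is a sequence $w=(w_1,w_2,\ldots)$ of non-negative reals. It corresponds to the scoring function $f(x)=w_1+\cdots+w_x$, and is {\em concave} if the weights are non-increasing. The {\em score increase} of an alternative $c$ outside $S\subset\Sigma$ is
\[
\Delta_w(S,c)=\sum_{i:\,c\in\sigma_i}w_{|S\cap\sigma_i|+1}.
\]
A {\em run} is a sequence $c_1,\ldots,c_k$ in which each $c_i$ maximizes $\Delta_w(\{c_1,\ldots,c_{i-1}\},c)$ among the remaining alternatives $c$. The set $\{c_1,\ldots,c_k\}$ is then a {\em winning committee}. The {\em lexicographic run} always takes the first maximizer, and $w(E)$ denotes its committee.

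We write $e_j$ for the $j$-th unit vector and $z\cdot w=\sum_{j\leq s}z_jw_j$ for $z\in\Z^s$. A vector is {\em balanced} if its entries sum to zero. Logarithms are binary. The following is immediate.

\begin{obs}\label{obs:linear}
In an election of size at most $s$, we have $\Delta_w(S,c)-\Delta_w(S,c')=z\cdot w$ for a vector $z\in\{-s,\ldots,s\}^s$ that is computable in polynomial time and does not depend on $w$.
\end{obs}

A {\em family} is an arbitrary set of rules.

\begin{defn}[diversity]
The diversity $N_\F(s)$ of a family $\F$ is the maximum of $|\{w(E):w\in\F\}|$ over all elections $E$ of size at most $s$.
\end{defn}

An algorithm needs some access to the family. We ask for the following.

\begin{defn}[testable family]
A family $\F$ is testable if a polynomial-time algorithm, given a system of inequalities of the forms $z\cdot w>0$ and $z\cdot w\geq 0$ with integer $z$, finds a rule $w\in\F$ that satisfies them or reports that none exists. The rule must be encoded so that the sign of any $z\cdot w$ is computable in polynomial time.
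\end{defn}

The families of all rules and of all concave rules are testable by linear programming. The geometric rules with $p$ in a rational interval are testable by isolating roots of univariate polynomials. None of our lower bounds assumes testability.

\section{PAC Learning Background}\label{sec:pac}
A learner receives independent examples from an unknown distribution, labelled by an unknown target from a known class. With probability at least $1-\delta$, it must return a hypothesis that mislabels a fresh example with probability at most $\epsilon$. The {\em sample complexity} is the least number of examples that suffices for all distributions and targets. In asymptotic bounds, $\epsilon$ and $\delta$ are below a small absolute constant.

\begin{defn}[efficient learnability]
A family $\F$ is efficiently learnable if some learner, for every $s$, every distribution over elections of size at most $s$, and every target $E\mapsto w(E)$ with $w\in\F$, succeeds in time $\poly(s,1/\epsilon,1/\delta)$ with a hypothesis that can be evaluated in polynomial time. The learner is proper if its hypothesis is a rule of $\F$.
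\end{defn}

A {\em statistical query} learner sees no examples. Instead, it may ask for the expectation of any $[0,1]$-valued function of a labelled example, up to an additive tolerance. Learning parities of $\lambda$ uniform bits in this way requires $2^{\Omega(\lambda)}$ queries or tolerance $2^{-\Omega(\lambda)}$ \citep{B94}.

Let $\Phi(\kappa,x)\in\{0,1\}$, for $\kappa,x\in\{0,1\}^\lambda$, be computable in polynomial time. We call $\Phi$ a {\em $T$-secure} (weak) pseudorandom function if, for all large $\lambda$, no circuit of size $T(\lambda)$ distinguishes with advantage $1/10$ between a list of pairs $(x_i,\Phi(\kappa,x_i))$, with $\kappa$ and all $x_i$ uniform and independent, and a uniformly random list of pairs. If there are one-way functions secure against polynomial-size circuits, then some $\Phi$ is $T$-secure for every polynomial $T$ \citep{GGM86,HILL99}. We call $\Phi$ {\em exponentially secure} if it is $2^{\gamma\lambda}$-secure for some $\gamma>0$. This is a stronger assumption; see \citet{B18} for candidates.

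A set $Z$ of points is {\em N-shattered} by a class if two of its functions differ on every point of $Z$, and every way of choosing one of their two values at each point is realized by a function of the class. The {\em Natarajan dimension} is the largest size of such a set. For Boolean functions it is the VC dimension. We use three known theorems.

\begin{thm}[\citealp{D11}]\label{thm:natarajan}
A class of Natarajan dimension $d\geq1$ has sample complexity $\Omega((d+\log(1/\delta))/\epsilon)$.
\end{thm}

\begin{thm}[\citealp{L26}]\label{thm:li}
Let $\mathcal{G}$ be a class of Boolean functions of VC dimension $d\geq 1$. The class of maps $(z_1,\ldots,z_T)\mapsto(g(z_1),\ldots,g(z_T))$ on finite lists, for $g\in\mathcal{G}$, has sample complexity $O((d+\log(1/\delta))/\epsilon)$. Here a prediction is correct only if the whole list is.
\end{thm}

\begin{thm}[\citealp{W68,A95}]\label{thm:signs}
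Any $K\geq\ell$ linear functions of $\ell$ real variables realize at most $(8eK/\ell)^\ell$ sign patterns in $\{-1,0,1\}^K$.
\end{thm}

\section{Simulating Circuits by Elections}\label{sec:sim}
We first define the computations that we simulate.

\begin{defn}[query circuit]
A query circuit $\Gamma$ of order $s\geq 2$ is a circuit without inputs, made of constants, NAND gates, and query gates. Under a rule $w$, a query gate receives a vector $z\in\{-s,\ldots,s\}^s$, given by the binary digits of the numbers $z_j+s$. It returns $1$ if $z\cdot w>0$ and $0$ otherwise. The size $|\Gamma|$ is the number of gates, and $\Gamma(w)$ is the string of values of the output gates. The circuit is tie-free for $w$ if no query has $z\cdot w=0$.
\end{defn}

Rules with $w_1=\cdots=w_s$ are called {\em flat}. They produce at most two different outputs of $\Gamma$, one for $w_1>0$ and one for $w_1=0$. In an election with $m=k+1$, let $A_0$ and $A_1$ be the committees that omit the last and the second-to-last alternative, respectively.

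\begin{thm}[simulation]\label{thm:sim}
For every $s\geq2$, the non-flat rules can be partitioned into at most $2s^2$ types with the following property. Given a type and a query circuit $\Gamma$ of order $s$, one can construct in time $\poly(s,|\Gamma|)$
\begin{enumerate}
\item[(i)] an election $E$ such that $w(E)$ determines $\Gamma(w)$ for the rules $w$ of this type;
\item[(ii)] if $\Gamma$ has one output bit, an election $E'$ with $m=k+1$ such that $w(E')=A_{\Gamma(w)}$ for every rule $w$ of this type. If $w_1>0$ and $\Gamma$ is tie-free for $w$, no other committee is winning in $E'$.
\end{enumerate}
\end{thm}

The proof has three steps. We realize arbitrary pairwise interactions between alternatives, use them to evaluate threshold circuits, and translate query circuits into threshold circuits.

\subsection{Pairwise interactions}
We reach the weights $w_1,\ldots,w_s$ through {\em padding alternatives} $p_1,\ldots,p_{s-1}$, which come first in the order of $\Sigma$. Let $Q_j=\{p_1,\ldots,p_j\}$, $Q_0=\emptyset$, and $Q=Q_{s-1}$.

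\begin{lemma}\label{lem:pairs}
Let $s\geq 2$ and let $V$ be a set of at least two further alternatives. Suppose we are given a vector $\beta(c)\in\Z^s$ for each $c\in V$ and a balanced vector $J(c,c')=J(c',c)\in\Z^s$ for each pair in $V$, all of $\ell_1$-norm at most an integer $B\geq 1$. In time $\poly(s,|V|,B)$, one can construct a profile in which every alternative of $Q\cup V$ is approved and, for every rule $w$:
\begin{enumerate}
\item[(i)] the lexicographic run starts with the members of $Q$, and so does every run if $w_1>0$;
\item[(ii)] for $S\subset V$ and $c\in V\setminus S$, up to an additive term that does not depend on $c$,
\[
\Delta_w(Q\cup S,c)=\beta(c)\cdot w+\sum_{c'\in S}J(c,c')\cdot w.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $J(c,c')$ is balanced, it equals $\sum_{j<s}\eta_j(c,c')(e_{j+1}-e_j)$, where $-\eta_j(c,c')$ is the sum of its first $j$ entries. Thus $|\eta_j(c,c')|\leq B$. Let $\rho_j(c)=\sum_{c'\neq c}(B+\eta_j(c,c'))$ for $j<s$, and $\rho_s(c)=0$. The profile has three parts.
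\begin{itemize}
\item Part 1 has $B+\eta_j(c,c')$ copies of $Q_{j-1}\cup\{c,c'\}$ for each pair $\{c,c'\}\subseteq V$ and $j\in[s-1]$.
\item Part 2 has $2B|V|+\beta_j(c)-\rho_j(c)$ copies of $Q_{j-1}\cup\{c\}$ for each $c\in V$ and $j\in[s]$. This number is at least $B$.
\item Part 3 has $n_0+1$ copies of each interval $\{p_i,\ldots,p_j\}$ with $i\leq j$, where $n_0$ is the number of votes in parts 1 and 2.
\end{itemize}

For (i), suppose that the selected set is $T\subsetneq Q$, and let $\mu=\max\{w_1,\ldots,w_{|T|+1}\}$. A member of $V$ has score increase at most $n_0\mu$. Take $p\in Q\setminus T$ and grow the interval $\{p\}$ to $Q$, one element at a time. The size of its intersection with $T$ takes all the values $0,\ldots,|T|$, so $p$ has score increase at least $(n_0+1)\mu$. Hence a padding alternative is selected next if $\mu>0$. If $\mu=0$, all score increases are zero, and the lexicographic run again selects a padding alternative.

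For (ii), a vote $Q_{j-1}\cup\{c,c'\}$ gives $c$ the weight $w_{j+1}$ if $c'\in S$, and $w_j$ otherwise. So part 1 contributes
\[
\rho(c)\cdot w+B|S|(w_s-w_1)+\sum_{c'\in S}J(c,c')\cdot w.
\]
Part 2 contributes $2B|V|(w_1+\cdots+w_s)+\beta(c)\cdot w-\rho(c)\cdot w$, and part 3 contributes nothing.
\end{proof}

\subsection{Threshold circuits}
A {\em threshold circuit} of order $s$ with $g$ gates consists of vectors $b_i\in\Z^s$ for $i\in[g]$ and balanced vectors $a_{hi}\in\Z^s$ for $1\leq h<i\leq g$. An {\em evaluation} under $w$ is a string $y\in\{0,1\}^g$ such that $y_i=1$ if the {\em argument}
\[
b_i\cdot w+\sum_{h<i}y_h\,a_{hi}\cdot w
\]
of gate $i$ is positive, and $y_i=0$ if it is negative. The {\em standard} evaluation also has $y_i=0$ if the argument is zero. A balanced vector $u\in\Z^s$ {\em dominates} the circuit under $w$ if $u\cdot w$ is positive and at least as large as all $|b_i\cdot w|$ and $|a_{hi}\cdot w|$.

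\begin{lemma}\label{lem:threshold}
Given a threshold circuit and a balanced vector $u$, one can construct a profile on the alternatives $p_1,\ldots,p_{s-1},c_1^0,c_1^1,\ldots,c_g^0,c_g^1$, in time polynomial in $s$, $g$, and the norms of the vectors, with the following property. If $u$ dominates the circuit under $w$, the lexicographic run selects
\begin{equation}\label{eq:run}
\text{the members of }Q,\qquad\text{then }c_1^{y_1},\ldots,c_g^{y_g},\qquad\text{then }c_1^{1-y_1},\ldots,c_{g-1}^{1-y_{g-1}},
\end{equation}
until the committee is full, where $y$ is the standard evaluation. If also $w_1>0$, every run has this form for some evaluation $y$.
\end{lemma}

\begin{proof}
Let $M=2g+1$. Apply Lemma~\ref{lem:pairs} with
\[
\beta(c_i^0)=-iMu,\qquad \beta(c_i^1)=-iMu+b_i,\qquad J(c_i^0,c_i^1)=-gMu,\qquad J(c_h^1,c_i^1)=a_{hi}\quad(h<i),
\]
and $J=0$ for all other pairs. Let $\theta=u\cdot w$, and consider any moment after $Q$ has been selected. Say that an unselected alternative of the pair $\{c_i^0,c_i^1\}$ has {\em rank} $g+i$ if its partner has been selected, and rank $i$ otherwise. Up to the common additive term, the score increase of an alternative of rank $r$ is within $g\theta$ of $-rM\theta$. Since $M>2g$, an alternative of minimum rank is always selected.

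Hence the first $g$ steps after $Q$ take one alternative from each pair, in the order of the pairs, and the later steps take their partners in the same order. At step $i\leq g$, the score increase of $c_i^1$ minus that of $c_i^0$ is exactly the argument of gate $i$. If it is zero, the lexicographic run takes $c_i^0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}
For a non-flat rule $w$, let $j^+$ and $j^-$ be the first indices of a largest and of a smallest weight among $w_1,\ldots,w_s$. Put $v=e_{j^+}-e_{j^-}$ and $\theta=v\cdot w>0$. The {\em type} of $w$ records $j^+$, $j^-$, and whether $w_{j^+}\leq s^2\theta$. Fix a type. We translate $\Gamma$ into a threshold circuit, gate by gate.

A constant becomes a gate with argument $\pm v\cdot w$. The NAND of $y$ and $y'$ becomes a gate with argument $(3-2y-2y')\,v\cdot w$. These arguments are never zero.

For a query gate with input $z$, let $\tau=\sum_jz_j$, so that $|\tau|\leq s^2$ and
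\begin{equation}\label{eq:split}
z\cdot w=\tau w_{j^+}+\sum_{j\leq s}z_j(e_j-e_{j^+})\cdot w.
\end{equation}
Each $z_j$ is an affine function of the input bits, and $e_j-e_{j^+}$ is balanced. So, for each fixed value of $\tau$, the right-hand side of~(\ref{eq:split}) is the argument of a threshold gate. We include one such gate for every value in $\{-s^2,\ldots,s^2\}$, followed by NAND gates that compute the true value of $\tau$ and pass on the corresponding result. If the type has $w_{j^+}>s^2\theta$, we replace the gates for $\tau>0$ by the constant $1$ and those for $\tau<0$ by the constant $0$. This is correct because the last sum in~(\ref{eq:split}) has absolute value at most $s^2\theta$.

In either case, all gates satisfy $|b_i\cdot w|\leq(s^4+s^2)\theta$ and $|a_{hi}\cdot w|\leq4s^2\theta$. So $u=2s^4v$ dominates the threshold circuit under every rule of the type. The circuit has $g=\poly(s,|\Gamma|)$ gates, and its standard evaluation reproduces the values of all gates of $\Gamma$. If $\Gamma$ is tie-free for $w$, then every evaluation does, because zero arguments occur only at gates whose result is not passed on.

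Now apply Lemma~\ref{lem:threshold}. For $k=s-1+g$, the committee in~(\ref{eq:run}) determines $y$, which proves (i). For (ii), append a double negation so that the output is the last gate, and let $k=s+2g-2$. The committee then contains every alternative except $c_g^{1-y_g}$, so it is $A_{y_g}$. \qed

\medskip
Part (i), applied to each type, gives the following bound.

\begin{cor}\label{cor:count}
On any family $\F$, a query circuit $\Gamma$ of order $s$ has at most $2s^2N_\F(\poly(s,|\Gamma|))+2$ different outputs.
\end{cor}

\section{The Complexity of Learning Sequential Thiele Rules}\label{sec:dichotomy}
We can now prove our main result.

\begin{thm}[dichotomy]\label{thm:main}
Let $\F$ be a family of sequential Thiele rules.
\begin{enumerate}
\item[(a)] If $N_\F$ is polynomially bounded and $\F$ is testable, then $\F$ is efficiently learnable by a proper learner.
\item[(b)] If $N_\F$ is not polynomially bounded, then $\F$ is not efficiently learnable, provided that exponentially secure pseudorandom functions exist. Unconditionally, it is not learnable from polynomially many statistical queries of inverse polynomial tolerance.
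\item[(c)] If $N_\F(s)\geq2^{s^\alpha}$ for some $\alpha>0$ and infinitely many $s$, then $\F$ is not efficiently learnable, provided that one-way functions secure against polynomial-size circuits exist.
\end{enumerate}
\end{thm}

\subsection{Polynomial diversity}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Observation~\ref{obs:linear} and Theorem~\ref{thm:signs}, the rules have $2^{O(s^2\log s)}$ different behaviours on elections of size at most $s$. By a union bound, it suffices to find a rule of $\F$ that agrees with $M=O((s^2\log s+\log(1/\delta))/\epsilon)$ examples.

Call the concatenation of the lexicographic runs of a rule on the $M$ sampled elections its {\em history}. By Observation~\ref{obs:linear}, the history is the output of a query circuit of order $s$ and size $\poly(s,M)$. By Corollary~\ref{cor:count}, the rules of $\F$ have only $\poly(s,M)$ different histories.

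The condition that the history of $w$ starts with a given sequence is a system of linear inequalities: each selected alternative must beat the earlier remaining alternatives strictly, and the later ones weakly. Since $\F$ is testable, we can list the prefixes of histories of rules in $\F$ by increasing length, trying at most $s$ extensions of each. There are at most $sM$ lengths and polynomially many prefixes of each length. In the end, we pick a history whose committees agree with the labels and return a rule of $\F$ that has this history. One exists, because the history of the target qualifies.
\end{proof}

If the labels list the winners in the order of their selection, then the history is known and a single feasibility test suffices. With such labels, every testable family is efficiently learnable, whatever its diversity.

\subsection{Superpolynomial diversity}
The next lemma shows that a diverse family contains a copy of every concept class with short descriptions.

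\begin{lemma}\label{lem:embed}
Let $\Gamma$ be a query circuit of order $s$ with pairwise different outputs on a set $W$ of at least $3s^24^\lambda$ rules. Let $\Phi(\kappa,x)$ be a Boolean circuit with $\kappa\in\{0,1\}^\lambda$. Then there are rules $w^\kappa\in W$ and a map $x\mapsto E_x$, computed by a circuit of size $\poly(s,|\Gamma|,|\Phi|,\lambda)$, such that
\[
w^\kappa(E_x)=A_{\Phi(\kappa,x)}\qquad\text{for all $\kappa$ and $x$.}
\]
If every $w\in W$ has $w_1>0$ and $\Gamma$ is tie-free for it, these committees are the unique winners.
\end{lemma}

\begin{proof}
At most two rules of $W$ are flat, so some $4^\lambda$ rules of $W$ have the same type. Let $H$ be a uniformly random affine map over $\mathbb{F}_2$ from the output strings of $\Gamma$ to $\{0,1\}^\lambda$. The values $H(\Gamma(w))$ of these rules are uniform and pairwise independent. The number of them that equal a given $\kappa$ has mean $2^\lambda$ and variance less than $2^\lambda$. By Chebyshev's inequality, it is zero with probability less than $2^{-\lambda}$. So we can fix an $H$ for which every $\kappa$ equals $H(\Gamma(w^\kappa))$ for some rule $w^\kappa\in W$ of this type.

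Let $\Gamma_x$ be the query circuit that computes $\Phi(H(\Gamma(w)),x)$, with $x$ given by constants. Let $E_x$ be the election of Theorem~\ref{thm:sim}(ii) for $\Gamma_x$ and the chosen type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Take an election $E$ of size at most $s$ in which $\F$ selects $N_\F(s)$ different committees. By Observation~\ref{obs:linear}, a query circuit of order $s$ and size $\poly(s)$ outputs $w(E)$. So Lemma~\ref{lem:embed} applies with
\[
\lambda=\left\lfloor\tfrac12\log\frac{N_\F(s)}{3s^2}\right\rfloor\leq s,
\]
whenever this number is positive. In case (b), $\lambda/\log s$ is unbounded. In case (c), $\lambda\geq s^\alpha/3$ for infinitely many $s$.

Suppose that $\F$ is efficiently learnable, and let $\Phi$ be the pseudorandom function. Given a list of pairs $(x_i,y_i)$, turn each into the example $(E_{x_i},A_{y_i})$. Run the learner with $\epsilon=\delta=1/10$ on all but the last example, and accept if its hypothesis labels the last one correctly. Reject if a time bound is exceeded.

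If $y_i=\Phi(\kappa,x_i)$ for all $i$, the examples are labelled by $w^\kappa\in\F$, and we accept with probability at least $0.81$. If the $y_i$ are random, we accept with probability at most $1/2$. After fixing its coins, this distinguisher is a circuit of size at most $s^a$, where $a$ does not depend on $s$ or $\lambda$. For arbitrarily large $\lambda$, this is at most $2^{\gamma\lambda}$ in case (b), for any fixed $\gamma>0$, and at most $(3\lambda)^{a/\alpha}$ in case (c). Both contradict the security of $\Phi$.

For statistical queries, let $\Phi(\kappa,x)$ be the inner product modulo $2$. A query about $(E_x,A_y)$ is a query about $(x,y)$, so the learner would learn parities of $\lambda$ uniform bits. This needs $2^{\Omega(\lambda)}$ queries or tolerance $2^{-\Omega(\lambda)}$, and $2^{\Omega(\lambda)}$ is not polynomially bounded in $s$.
\end{proof}

The election $E$ served only to supply a small query circuit with many outputs. Below we construct such circuits directly, and they are tie-free. By the last sentence of Lemma~\ref{lem:embed}, the same proof then gives hardness on elections with a unique winning committee. Such a lower bound holds for every treatment of ties, including that of \citet{CF22}.

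\section{One-Parameter Families}\label{sec:curves}
An {\em analytic curve} is a family of concave rules $w(t)$, $t\in[0,1]$, with $w_1(t)=1$, such that each function $w_j$ is real analytic on a neighbourhood of $[0,1]$ and not all of them are constant. Any other compact parameter interval can be rescaled to $[0,1]$. Let $R(s)$ be the number of different {\em functions} $t\mapsto z\cdot w(t)$ with $z\in\{-s,\ldots,s\}^s$. We call the curve {\em arithmetic} if $R$ is polynomially bounded.

For example, the curve $(1,t,t,\ldots)$ from Chamberlin--Courant to approval voting is arithmetic, and so are geometric weights cut off after a fixed number of terms. On the other hand, $r$ linearly independent weight functions give $R(s)\geq s^r$ for large $s$. So the weight functions of an arithmetic curve span a space of finite dimension.

\begin{thm}\label{thm:curves}
An analytic curve has polynomially bounded diversity if and only if it is arithmetic. Thus, if exponentially secure pseudorandom functions exist, a testable analytic curve is efficiently learnable if and only if it is arithmetic. The lower bound needs no testability and holds on elections with a unique winning committee.
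\end{thm}

The difficulty is that an election of polynomial size can only ask queries with polynomial coefficients, while we have to read the parameter with superpolynomial precision. We do so by measuring it against very small combinations of the weights themselves.

\subsection{Two lemmas}
\begin{lemma}\label{lem:ladder}
Let $w(t)$ depend continuously on $t$ in an interval. Let $u_1,\ldots,u_\ell,v\in\Z^s$ have entries of absolute value at most $B$, and put $f_i(t)=u_i\cdot w(t)$. Suppose that all $f_i$ are positive and $f_{i+1}\leq f_i/2$ throughout the interval. Suppose also that $v\cdot w(t)\leq0$ at some point and $v\cdot w(t)\geq2f_1(t)$ at another. Then a query circuit of order and size $\poly(s,B,\ell)$ has $2^\ell$ different outputs on rules $w(t)$ for which it is tie-free.
\end{lemma}

\begin{proof}
The circuit outputs $y_1,\ldots,y_\ell$, where $y_i$ is the answer to the query $v-u_i-\sum_{h<i}y_hu_h$. Fix $x\in\{0,1\}^\ell$. Downward induction on $i$ gives $\sum_{h>i}f_h+f_\ell\leq f_i$. In particular, $\sum_hx_hf_h+f_\ell/2$ lies strictly between $0$ and $2f_1$. By continuity, it equals $v\cdot w(t)$ at some $t$. At this $t$, if $y_h=x_h$ for all $h<i$, the $i$-th query has value
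\[
(x_i-1)f_i+\sum_{h>i}x_hf_h+f_\ell/2.
\]
This is at least $f_\ell/2$ if $x_i=1$, and at most $-f_\ell/2$ if $x_i=0$. So the output is $x$ and no tie occurs.
\end{proof}

We write $\|f\|_I$ for the maximum of $|f|$ on an interval $I$.

\begin{lemma}\label{lem:local}
Fix a finite-dimensional space $\mathcal{V}$ of functions analytic near $[0,1]$, a point $t_0\in(0,1)$, and an integer $q$. There are constants $c>0$ and $D$ such that, for all large $s$ and $I=[t_0,t_0+1/s]$:
\begin{enumerate}
\item[(i)] every $g\in\mathcal{V}$ satisfies $\|g\|_I\geq cs^{-D}\|g\|_{[0,1]}$;
\item[(ii)] for all non-zero $g_1,\ldots,g_q\in\mathcal{V}$, there is a subinterval of $I$ of length $c/s$ on which $|g_i|\geq c\|g_i\|_I$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian elimination on Taylor coefficients gives a basis $\varphi_1,\ldots,\varphi_d$ of $\mathcal{V}$ with $\varphi_h(t_0+x)=x^{n_h}(1+O(x))$ and $n_1<\cdots<n_d$. Let $D=n_d$. For $g=\sum_ha_h\varphi_h$, put
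\[
T(y)=\sum_ha_hs^{-n_h}y^{n_h}\qquad\text{and}\qquad\mu=\max_h|a_h|s^{-n_h}.
\]
Then $g(t_0+y/s)=T(y)+O(\mu/s)$ for $y\in[0,1]$, and $\|T\|_{[0,1]}=\Theta(\mu)$ by the equivalence of norms on polynomials of degree at most $D$. All constants are independent of $g$ and $s$. Hence $\|g\|_I=\Theta(\mu)$ for large $s$. Since $\mu\geq s^{-D}\max_h|a_h|$, part (i) follows.

For (ii), let $T_i$ and $\mu_i$ correspond to $g_i$. The polynomials $T_i/\mu_i$ lie in a fixed compact set of non-zero polynomials. So on $[0,1]$ their product has maximum absolute value $\Omega(1)$ and derivative $O(1)$. It therefore has absolute value $\Omega(1)$ on an interval of length $\Omega(1)$. As every factor is $O(1)$, every factor has absolute value $\Omega(1)$ there. For large $s$, the error terms $O(\mu_i/s)$ are negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curves}}
Suppose first that the curve is arithmetic, so that the span $\mathcal{V}$ of its weight functions has finite dimension. The non-zero members of $\mathcal{V}$ have a uniformly bounded number of zeros in $[0,1]$. Indeed, for each $g$ on the unit sphere of $\mathcal{V}$ and each $t$, some derivative $g^{(r)}(t)$ is non-zero. By Rolle's theorem, all functions near $g$ have at most $r$ zeros near $t$, and compactness gives the bound. Thus the zeros of the non-zero functions counted by $R(s)$ cut $[0,1]$ into $O(R(s))$ points and intervals. By Observation~\ref{obs:linear}, the outcome of an election of size at most $s$ is constant on each of them. So the diversity is $O(R(s))$.

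Now suppose that the curve is not arithmetic. Fix $j_0$ and $t_0\in(0,1)$ with $w_{j_0}'(t_0)\neq0$, and let $I=[t_0,t_0+1/s]$.

\begin{claim}\label{claim:scales}
For every $q$, there is a finite-dimensional space $\mathcal{V}$, spanned by weight functions, such that the following holds for infinitely many $s$. There are non-zero $g_1,\ldots,g_q\in\mathcal{V}$, each of the form $z\cdot w(t)$ with $z\in\{-2s,\ldots,2s\}^s$, such that $\|g_{i+1}\|_I\leq\|g_i\|_I/s^2$ for all $i<q$.
\end{claim}

\begin{proof}
We distinguish two cases.

{\em The weight functions span a space $\mathcal{V}$ of finite dimension $d$.} By analyticity, $\|\cdot\|_I$ is a norm on $\mathcal{V}$. Consider the distances in this norm between the $R(s)$ functions, and let $L$ be the number of ranges $[2^h,2^{h+1})$, $h\in\Z$, that contain such a distance. In any $d$-dimensional normed space, a set with all distances below $2^{h+1}$ splits into at most $9^d$ parts with all distances below $2^h$: take as centres a maximal subset with pairwise distances at least $2^{h-1}$, and compare volumes. Applying this to the $L$ ranges from the top down leaves only singletons, so $R(s)\leq9^{dL}$. Since $R$ is not polynomially bounded, $L/\log s$ is unbounded. Taking one difference of two functions from every $(\lceil2\log s\rceil+1)$-th occupied range gives the claim.

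{\em The span has infinite dimension.} Fix an integer $A\geq1$ and $r=(A+2)^2+1$ linearly independent weight functions. Consider their $(s+1)^r$ combinations with coefficients in $\{0,\ldots,s\}$. The vectors of their derivatives of orders $0,\ldots,A+1$ at $t_0$ lie in a cube of side $O(s)$, which splits into $O(s^{(A+2)^2})$ cubes of side $s^{-A-1}$. For large $s$, two combinations fall into the same small cube. By Taylor's theorem, their difference $g$ satisfies
\[
\|g\|_I=O(s^{-A-1})+O(s)\cdot s^{-A-2}\leq s^{-A}.
\]
As a non-zero integer combination of fixed independent functions, $g$ has $\|g\|_{[0,1]}=\Omega(1)$. By Lemma~\ref{lem:local}(i), $\|g\|_I\geq s^{-A'}$ for a constant $A'$ and all large $s$. Take $g_1=g$, obtain $g_2$ in the same way with $A'+2$ in place of $A$, and continue up to $g_q$. The finitely many weight functions used do not depend on $s$; let $\mathcal{V}$ be their span.
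\end{proof}

Fix $q$ and a large $s$ as in the claim. By Lemma~\ref{lem:local}(ii), after changing signs, there is a subinterval $I'$ of length $c/s$ on which $g_i\geq c\|g_i\|_I>0$ for all $i$. On $I'$ we have $g_{i+1}\leq g_i/(cs^2)\leq g_i/s$. With $h=\lfloor\log s\rfloor$, each function in the list
\[
2^{h-1}g_1,\ \ldots,\ 2g_1,\ g_1,\quad 2^{h-1}g_2,\ \ldots,\ g_2,\quad\ldots,\quad 2^{h-1}g_q,\ \ldots,\ g_q
\]
is therefore at most half of the previous one on $I'$. Their coefficients have absolute value at most $s^2$. Since all weights lie in $[0,1]$, the first function is at most $s^3$.

The function $w_{j_0}$ varies by $\Omega(1/s)$ on $I'$, which is at least $2/s^2$ for large $s$. Let $a=\lceil s^2\min_{I'}w_{j_0}\rceil$ and $v=2s^3(s^2e_{j_0}-ae_1)$. Then $v\cdot w(t)$ is at most $0$ at one point of $I'$ and at least $2s^3$ at another.

Lemma~\ref{lem:ladder} now yields a query circuit with $2^{qh}\geq(s/2)^q$ different outputs on rules for which it is tie-free. Once $s\geq qh$, its order and size are at most $s^C$ for an absolute constant $C$. Since $q$ was arbitrary, Corollary~\ref{cor:count} shows that the diversity is not polynomially bounded. The statements on learning follow from Theorem~\ref{thm:main} and the remark after its proof. \qed

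\subsection{The standard families}
\begin{cor}\label{cor:families}
Restrict the parameter below to any non-degenerate interval. Even on elections with a unique winning committee, none of the following is efficiently learnable.
\begin{enumerate}
\item[(i)] Assuming one-way functions secure against polynomial-size circuits: the geometric rules $w_j=p^{j-1}$ with $0<p<1$, and the rules $(t,\frac12,\frac13,\ldots)$ with $t>0$. Hence the same holds for the class of all sequential Thiele rules.
\item[(ii)] Assuming exponentially secure pseudorandom functions: the rules $w_j=j^{-t}$ with $t>0$, the divisor rules $w_j=(1+t)/(j+t)$ with $t>-1$, and every analytic curve that contains sequential PAV.
\end{enumerate}
\end{cor}

\begin{proof}
We may assume that the interval is compact. For (i), we apply Lemma~\ref{lem:ladder} for every $\ell$, with $s,B=\poly(\ell)$ and $f_1\leq1/2$. In both families, some fixed integer vector $v$ makes $v\cdot w$ an affine function of the parameter that rises from at most $0$ to at least $1$ over the interval.

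For geometric rules, fix an integer $r$ with $p^r\leq1/2$ on the interval, and take $f_i=w_{ri+1}=p^{ri}$. For the second family, let $\pi_1<\pi_2<\cdots$ be the primes and take $f_i=1/(\pi_1\cdots\pi_i)$. By the Chinese remainder theorem, $f_i=z_0+\sum_{h\leq i}z_h/\pi_h$ for integers $0\leq z_h<\pi_h$ and $|z_0|\leq i$. Since $1=2w_2$, $1/\pi_h=w_{\pi_h}$, and $\pi_\ell=O(\ell\log\ell)$, this has the required form. In both cases we get $2^\ell$ tie-free outputs with order and size $\poly(\ell)$, and the proof of Theorem~\ref{thm:main}(c) applies.

For (ii), we check that the curves are not arithmetic. The first two have linearly independent weight functions. For sequential PAV, different sets of primes up to $s$ have different sums of reciprocals. So a curve that contains it has $R(s)\geq2^{\Omega(s/\log s)}$.
\end{proof}

With more than one parameter, hardness needs no high precision. Let $w_1=1$, and let each later weight $w_j$ be either the D'Hondt weight $1/j$ or the Sainte-Lagu\"e weight $1/(j-\frac12)$. The query $(4j-1)e_j-4e_1$ has value $-1/j$ in the first case and $1/(j-\frac12)$ in the second. So $\ell$ tie-free queries give $2^\ell$ outputs, and this family is as hard as those in part (i).

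\section{The Sample Complexity of Sequential Thiele Rules}\label{sec:sample}
In this section we use the model of \citet{CF22}. The numbers $m$ and $k$ are fixed, the number of voters is unrestricted, and the label of a profile is the set of all its winning committees.

\begin{thm}\label{thm:sample}
For all $m>k\geq4$, the class of sequential Thiele rules has sample complexity
\[
\Theta\left(\frac{k^2+k\log m+\log(1/\delta)}{\epsilon}\right).
\]
The same holds for the class of concave rules.
\end{thm}

The upper bound follows from Lemma~\ref{lem:vc} and Theorem~\ref{thm:li}, by viewing a profile $P$ as the list of the pairs $(P,C)$ over all committees $C$. The lower bound follows from Lemmas~\ref{lem:k2} and~\ref{lem:klogm} and Theorem~\ref{thm:natarajan}, since $\log m\leq\log(k+1)+\log(m-k)$.

\subsection{The upper bound}
\begin{lemma}\label{lem:vc}
The class of Boolean functions that tell, for a pair $(P,C)$, whether $C$ is winning in $P$ under a rule $w$ has VC dimension $O(k^2+k\log m)$.
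\end{lemma}

\begin{proof}
A run that ends in $C$ passes only through subsets of $C$. So whether $C$ is winning depends only on the signs of $\Delta_w(S,c)-\Delta_w(S,c')$ for $S\subsetneq C$, $c\in C\setminus S$, and $c'\in\Sigma\setminus S$. These are at most $2^kkm$ linear functions of $w_1,\ldots,w_k$. If $d$ pairs are shattered, Theorem~\ref{thm:signs} gives $2^d\leq(8e\,d\,2^km)^k$. Hence $d/k\leq\log(d/k)+O(k+\log m)$, and the lemma follows.
\end{proof}

\subsection{The lower bounds}
Let $D_j=e_j-e_{j+1}$. We specify a rule by finitely many differences $d_j\geq 0$, setting all other differences to zero and $w_j=1+\sum_{h\geq j}d_h$. Then $D_j\cdot w=d_j$, and the rule is concave with positive weights. Our profiles approve at least $k+1$ alternatives. We complete them to $m$ alternatives with unapproved ones, which are never selected.

\begin{lemma}\label{lem:k2}
The concave rules have Natarajan dimension at least $\lfloor k/4\rfloor^2$.
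\end{lemma}

\begin{proof}
Let $r=\lfloor k/4\rfloor$. For a matrix $x\in\{0,1\}^{r\times r}$, define a rule by
\[
d_j=2^{j-1}\quad(j\in[r+1]),\qquad d_{r+1+i}=1+\sum_{h=1}^rx_{ih}2^{r+1-h}\quad(i\in[r]).
\]
For $i,g\in[r]$, consider the threshold circuit with $g$ gates given by $b_h=D_{r+1+i}-D_{r+2-h}$ and $a_{h'h}=-D_{r+2-h'}$. We give it the order $s=k-2g+2$, which is possible because $s\geq2r+2$. The argument of gate $h$ is
\[
d_{r+1+i}-2^{r+1-h}-\sum_{h'<h}y_{h'}2^{r+1-h'}.
\]
It is odd, hence non-zero, and induction on $h$ shows that $y_h=x_{ih}$. The vector $2D_{r+1}$ dominates the circuit under all our rules. Since $k=s+2g-2$, the profile of Lemma~\ref{lem:threshold} has a unique winning committee, which is one of two fixed committees according to $x_{ig}$. So these $r^2$ profiles are N-shattered.
\end{proof}

The second construction uses points on a parabola, as in the usual proof that convex polygons have infinite VC dimension. Ties serve to conceal which alternative has prevailed.

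\begin{lemma}\label{lem:klogm}
The concave rules have Natarajan dimension at least $\lfloor(k-2)/2\rfloor\cdot(1+\lfloor\log(m-k)\rfloor)$.
\end{lemma}

\begin{proof}
Call the two factors $r$ and $\ell$. For $t\in\{0,\ldots,2^\ell-1\}^r$, define a rule by $d_1=1$, $d_{2i}=t_i$, and $d_{2i+1}=t_i^2$. Let $W$ be an integer that exceeds $w_1$ for all these rules. For each $i\in[r]$ and $h\in[\ell]$, we construct a profile whose label takes one of two values according to the $h$-th bit of $t_i$. This proves the lemma.

Let $T$ be the set of $\ell$-bit numbers whose $h$-th bit is zero. The alternatives are $Q=Q_{k-1}$ and $U=\{c\}\cup\{a_\tau:\tau\in T\}$, so there are $k+2^{\ell-1}\leq m$ of them. The balanced vector
\[
z_\tau=(1-2\tau^2)D_1+4\tau D_{2i}-2D_{2i+1}\in\Z^k
\]
satisfies $z_\tau\cdot w=1-2(t_i-\tau)^2$. Put $\nu(c)=(B,\ldots,B)$ and $\nu(a_\tau)=\nu(c)+e_1+Wz_\tau$, with $B$ so large that all entries are positive. The profile has three parts.
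\begin{itemize}
\item Part 1 has $\nu_j(a)$ copies of $Q_{j-1}\cup\{a\}$ for each $a\in U$ and $j\in[k]$. Let $n_1$ be its number of votes and $K=(n_1+1)W$.
\item Part 2 has $2K$ copies of each pair in $U$, and $K$ copies of $\{p,a\}$ for each $p\in Q$ and $a\in U$.
\item Part 3 has singleton votes, equally many for all members of $U$, such that all padding alternatives and all $a_\tau$ occur in the same total number $n^*$ of votes. Then $c$ occurs in $n^*-1$ votes.
\end{itemize}
A run can start with any padding alternative or any $a_\tau$, and with nothing else. Call the number of votes of part 2 that join an alternative to a selected one its {\em penalty}. Since $w_1-w_2=1$, its score increase is $n^*w_1$, minus its penalty, minus a term in $[0,K)$. Penalties are multiples of $K$, so a smaller penalty always wins.

If only padding alternatives have been selected, at least one of them, the remaining ones have penalty $0$ and the members of $U$ have penalty at least $K$. If one $a_\tau$ and any number of padding alternatives have been selected, these penalties are $K$ and at least $2K$. So after its first step, every run selects all the remaining padding alternatives. In particular, $Q\cup\{a_\tau\}$ is winning for every $\tau\in T$ under each of our rules.

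A run that starts in $Q$ has one seat left after selecting $Q$. At that point, parts 2 and 3 contribute equally to all members of $U$, so
\[
\Delta_w(Q,a_\tau)-\Delta_w(Q,c)=w_1+W\left(1-2(t_i-\tau)^2\right).
\]
This is positive if $\tau=t_i$ and negative otherwise. Hence the label is $\{Q\cup\{a_\tau\}:\tau\in T\}$ if $t_i\in T$, and it is this set together with $Q\cup\{c\}$ if $t_i\notin T$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
Sequential Thiele rules are easy to evaluate, and polynomially many examples suffice to learn them. Yet, under the stated assumptions, they can be learnt efficiently from committees only when their behaviours can be listed. The obstacle is the missing order of selection, so a designer who collects examples should ask for that order too.

Our lower bounds use specially constructed distributions over elections. It remains open what can be learnt under the statistical models of elections that are used in experiments. We also do not know whether the weights $j^{-t}$ and the divisor rules have diversity $2^{s^{\Omega(1)}}$, which would make one-way functions sufficient for them. Finally, it would be interesting to know whether reverse sequential rules obey a similar dichotomy.

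\appendix
\section{Hardness of Properly Learning ABCS Rules}\label{sec:app}
The other class studied by \citet{CF22} is that of {\em approval-based committee scoring} (ABCS) rules. Such a rule is given by a table $f$ and selects all committees $C$ that maximize $\sum_if(|C\cap\sigma_i|,|\sigma_i|)$. Two examples are Chamberlin--Courant (CC), with $f(x,y)=\min\{x,1\}$, and PAV, with $f(x,y)=1+\frac12+\cdots+\frac1x$. They gave evidence against efficient learning of this class through a decision problem. The following theorem addresses learning itself, using the self-reduction of \citet{S79}.

\begin{thm}
Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time PAC learner that outputs an ABCS rule as a rational table can learn the ABCS rules. This holds even if the target is known to be CC or PAV, all votes have size at most two, and the winning committee is unique.
\end{thm}

\begin{proof}
Let $\phi$ be a satisfiable CNF formula and $x$ one of its variables. We use the learner to find a value of $x$ that keeps $\phi$ satisfiable.

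Form a graph with a clique for each variable, consisting of its two literals, and a clique for each clause, consisting of its literal occurrences. Join all vertices that carry complementary literals. Let $r$ be the number of cliques, and let $x^0$ and $x^1$ be the vertices for $\bar x$ and $x$ in the clique of $x$. An independent set of size $r$ contains exactly one of them, and there is one containing $x^b$ if and only if $\phi$ is satisfiable with $x=b$.

Replace each vertex by two adjacent twins with the same other neighbours, and call the new vertex set $V$. Add a set $A$ of $r$ vertices, each joined to every member of $V$ by $|V|$ parallel edges. Add parallel edges between twins until all degrees equal $|V|^2$; this is possible since $|V|\geq r+1$. Let $\chi(v)$ be $1$ for the twins of $x^1$, $-1$ for the twins of $x^0$, and $0$ otherwise.

The alternatives are $V\cup A\cup\{p\}$, and $k=r+1$. The profile has five votes for each edge, and $1+\chi(v)$ votes $\{v\}$ and $4-4\chi(v)$ votes $\{p,v\}$ for each $v\in V\cup A$. It also has twice as many votes $\{p\}$ as all other votes together. Let $C=A\cup\{p\}$, and for an ABCS rule $f$ put
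\[
\psi(f)=f(1,1)-f(0,1)-4\left(f(2,2)-f(1,2)\right).
\]
Then $\psi(\mathrm{CC})=1$ and $\psi(\mathrm{PAV})=-1$. The independent sets of size $r$ other than $A$ lie in $V$. By regularity, if such a set $B$ contains a twin of $x^b$, then the score of $B\cup\{p\}$ minus that of $C$ is $(2b-1)\psi(f)$, for every $f$.

Under CC and PAV, all other committees lose to $C$. A committee without $p$ loses because of the votes $\{p\}$. A committee with $p$ that contains an edge loses at least $5/2$ on the edge votes, and gains at most $2$ on the rest.

Suppose that exactly one value $b$ keeps $\phi$ satisfiable. Then $C$ is the unique winner under CC if $b=0$, and under PAV if $b=1$. Run the learner with $\epsilon=1/2$ on copies of this profile, labelled $\{C\}$. With probability at least $1-\delta$, it returns a rule $f$ under which $C$ is the unique winner, and then $(2b-1)\psi(f)<0$. So we set $x=0$ if the learner returns in time a rule with $\psi(f)>0$, and $x=1$ otherwise. If both values keep $\phi$ satisfiable, either choice is correct.

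We add the choice to $\phi$ as a unit clause and continue with the next variable. For $N$ variables and $\delta=1/(2N)$, this finds a satisfying assignment with probability at least $1/2$. Since the assignment can be checked, satisfiability is in $\mathsf{RP}$.
\end{proof}

\end{document}
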